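\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{On the Convergence of Differentially Private FedAvg by Tracking Client Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Federated Learning (FL), clients can use Differential Privacy (DP) to protect the models they upload, at some cost in accuracy. Fu \emph{et al.} quantified this cost for FedAvg with smooth and strongly convex losses. Their proof follows the error of the averaged model, so it must bound both the drift between clients and the variance of client sampling. In this paper, we give a short, self-contained proof that needs neither bound. We follow the average of the clients' errors and use two facts: 1) unbiased averaging cannot increase this quantity; 2) a gradient step lowers a convex loss by at most the learning rate times the squared gradient norm. One telescoping sum then gives the theorem, with the same learning rate and noise term. Moreover, the leading constant becomes linear instead of quadratic in the number of local iterations, and its sampling term disappears.
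\end{abstract}

\begin{IEEEkeywords}
Federated Learning, Differential Privacy, FedAvg, Convergence Rate.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{F}{ederated} Learning (FL) trains a model on data that never leave their owners. In the FedAvg algorithm~\cite{mcmahan}, selected clients run $E$ local iterations (LI), and a parameter server (PS) averages the results to complete a global iteration (GI). An uploaded model can still reveal private data, so clients may perturb it with a Differential Privacy (DP) mechanism~\cite{dwork}. The resulting algorithm is called DP-FedAvg.

Fu \emph{et al.}~\cite[Theorem~3]{fu} bounded the mean squared error of DP-FedAvg after any number of iterations. This is their main theorem, from which they derive their rules for tuning the numbers of LIs and GIs. Its proof is an induction built on four lemmas. Three of them are taken or adapted from Li \emph{et al.}~\cite{li}: a bound on the sampling variance, a bound on the client drift, and a one-step inequality for the averaged model.

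Most of that work arises because the error is measured at the averaged model, whereas the gradients are evaluated at the local models. In this work, we measure each error at the point where the gradient is evaluated. Every LI is then an ordinary gradient step, and aggregation is handled by Jensen's inequality. The remaining issue is that clients fit their own data, so their average loss may fall below the global minimum. This \emph{deficit} is nonpositive after each aggregation, and one line of convexity bounds its growth.

Our contributions are the following.
\begin{itemize}
\item We prove the theorem of~\cite{fu} from the definitions of smoothness and strong convexity. The whole proof is in Appendices~\ref{app:deficit}--\ref{app:main}. It quotes no lemma and never estimates the distance between two iterates.
\item The proof gives a smaller constant, allows larger learning rates, and covers every unbiased averaging rule at once.
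\item We spell out two conditions on client selection that the original proof uses, and show that the bound can fail without either one.
\end{itemize}

Sec.~\ref{sec:related} reviews earlier proofs. Sec.~\ref{sec:prelim} and Sec.~\ref{sec:alg} describe the problem and the algorithm. Sec.~\ref{sec:conv} contains the results, and Sec.~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}

\subsection{Tracking the Averaged Model}

Stich~\cite{stich} analyzed local SGD through a virtual averaged model and a drift bound. Khaled \emph{et al.}~\cite{khaled} and Li \emph{et al.}~\cite{li} used this approach for non-IID data, and the latter added a variance bound for client sampling. Qu \emph{et al.}~\cite{qu} refined it to obtain the rate $O(E/(bT)+E^2/T^2)$ after $T$ iterations with $b$ clients per GI, using a different learning rate and no DP noise. Linear dependence on $E$ is therefore already known, through drift and variance bounds. Their result also gives a speedup in $b$, which our argument does not.

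\subsection{Tracking Individual Errors}

Summing the agents' squared errors and passing through an average by convexity is a known device for distributed and parallel subgradient methods~\cite{ram,hishinuma}. Comparing losses inside a cycle with those at its start is the method of Nedi\'c and Bertsekas~\cite{nedic} for incremental algorithms. We borrow both ideas. The closest FL analysis we know is that of Rahimi and Kalogerias~\cite{rahimi,federage}, who work with individual client errors under general random participation. They obtain the rate $O(1/\sqrt{T})$ for convex, possibly nonsmooth losses, and their proof still compares pairs of local iterates within a round. The weighted telescoping that ends our proof is standard; see, \emph{e.g.},~\cite{lacoste,necoara}.

\subsection{Convergence with DP Noises}

Fu \emph{et al.}~\cite{fu} added client-side noises to the analysis of~\cite{li}. Zhou \emph{et al.}~\cite{zhou} treated the case $E=1$. They obtained the term $2\lambda\Gamma$ that also appears below, together with a sampling term.

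Relative to these works, our contribution is the shorter proof. It replaces the drift analysis by a scalar inequality (Lemma~\ref{lem:deficit}), which turns out to be enough for the full bound of~\cite{fu}. Table~\ref{tab:not} collects the main symbols, most of which follow~\cite{fu}.

\begin{table}[!htbp]
\centering
\caption{Notations}\label{tab:not}
\begin{tabular}{cl}
\toprule
Symbol & Meaning\\
\midrule
$N$, $b$ & clients in total, clients per GI\\
$\pi_l$ & fraction of all data held by client $l$\\
$E$, $T_g$, $T$ & LIs per GI, number of GIs, $T=ET_g$\\
$k$, $t$ & iteration index, GI index $t=\lfloor k/E\rfloor$\\
$\eta_k$, $\tilde\eta_t$ & learning rate, its maximum within GI $t$\\
$a_t^l$, $\mathbf{w}_t$ & aggregation weights, aggregated noise\\
$p$, $\|\cdot\|$ & model dimension, Euclidean norm\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\subsection{FedAvg}

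There are $N\ge2$ clients. Client $l$ holds $n_l$ samples and has a differentiable loss $f_l:\mathbb{R}^p\to\mathbb{R}$. With $\pi_l=n_l/\sum_j n_j$, FedAvg aims to minimize $f=\sum_l\pi_lf_l$. We write $\theta^*$ for the minimizer of $f$, and $f^*$ and $f_l^*$ for the minimum values of $f$ and $f_l$. As in~\cite{fu}, every LI uses the full local gradient.

\subsection{Differential Privacy}

A DP mechanism adds centered random noise to an upload. Its scale depends on the privacy budget $(\epsilon,\delta)$, the sensitivity of the upload, and the number of uploads. We take the scales of~\cite{fu} as given and study accuracy only.

\section{Client Based DP-FedAvg Algorithm}\label{sec:alg}

\subsection{Algorithm Framework}

All clients start from the same point $\theta_0$. For $0\le k<T$ and $t=\lfloor k/E\rfloor$, the iteration is
\begin{equation}\label{eq:update}
\begin{split}
\nu_{k+1}^l&=\theta_k^l-\eta_k\nabla f_l(\theta_k^l),\\
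\theta_{k+1}^l&=\begin{cases}
\nu_{k+1}^l,&E\nmid k+1,\\
\sum_j a_t^j\nu_{k+1}^j+\mathbf{w}_t,&E\mid k+1.
\end{cases}
\end{split}
\end{equation}
This is Eq.~(1) of~\cite{fu} when $a_t^l=N\pi_l/b$ for $l$ in the selected pool $\mathcal{P}_t$ of $b$ clients, and $a_t^l=0$ otherwise. As there, iterates are defined for all clients, although only the selected ones need to compute them.

\subsection{DP Mechanisms}

The aggregated noise is $\mathbf{w}_t=\sum_l a_t^l\mathbf{w}_t^l$. The client noises $\mathbf{w}_t^l$ are centered, and are drawn independently of one another and of the weights and the past. A mechanism is described by constants $C_{\mathcal M}$ and $z\in[0,2]$ such that
\begin{equation}\label{eq:noise}
\Ex\|\mathbf{w}_t\|^2\le\tfrac14\tilde\eta_t^2\omega_1,
\qquad \omega_1=C_{\mathcal M}E^2T_g^z.
\end{equation}
This is Definition~2 of~\cite{fu} with its constant made explicit.

To check that the normalization agrees with~\cite{fu}, let $\pi_l=1/N$ and $T_l=bT_g/N$. If each noise coordinate has variance $v$, then $\Ex\|\mathbf{w}_t\|^2=pv/b$. The Laplace and Gaussian mechanisms of~\cite{fu} have, respectively,
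\begin{equation*}
v=\frac{2T_l^2(\tilde\eta_tE\xi_1)^2}{\epsilon^2},\qquad
v=\frac{c_2^2T_l\log(1/\delta)(\tilde\eta_tE\xi_2)^2}{\epsilon^2},
\end{equation*}
where $\xi_1,\xi_2$ are sensitivity parameters and $c_2$ is a constant. Hence \eqref{eq:noise} holds with the values stated in their theorem:
\begin{align*}
\text{Laplace:}\quad&z=2,& C_{\mathcal M}&=8pb\,\xi_1^2/(N^2\epsilon^2),\\
\text{Gaussian:}\quad&z=1,& C_{\mathcal M}&=8pc_2^2\log(1/\delta)\,\xi_2^2/(N\epsilon^2).
\end{align*}

\section{Convergence Analysis of DP-FedAvg}\label{sec:conv}

\subsection{Definitions and Assumptions}

The theorem of~\cite{fu} is expressed through the non-IID measure $\Gamma=f^*-\sum_l\pi_lf_l^*\ge0$ and the error
\begin{equation*}
Y_k=\Ex\|\bar\theta_k-\theta^*\|^2,\qquad \bar\theta_k=\sum_l\pi_l\theta_k^l.
\end{equation*}
Our proof uses two other quantities.

\begin{definition}
The client error and the deficit are
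\begin{equation*}
Z_k=\sum_l\pi_l\Ex\|\theta_k^l-\theta^*\|^2,\quad
D_k=f^*-\sum_l\pi_l\Ex f_l(\theta_k^l).
\end{equation*}
\end{definition}

Clearly $Z_0=Y_0$, and Jensen's inequality gives $Y_k\le Z_k$.

\begin{assumption}\label{as:smooth}
Each $f_l$ is $\lambda$-smooth: for all $x,y$,
\begin{equation*}
f_l(y)\le f_l(x)+\langle\nabla f_l(x),y-x\rangle+\tfrac{\lambda}{2}\|y-x\|^2.
\end{equation*}
\end{assumption}

\begin{assumption}\label{as:convex}
Each $f_l$ is $\mu$-strongly convex, with $\mu>0$: for all $x,y$,
\begin{equation*}
f_l(y)\ge f_l(x)+\langle\nabla f_l(x),y-x\rangle+\tfrac{\mu}{2}\|y-x\|^2.
\end{equation*}
\end{assumption}

\begin{assumption}\label{as:grad}
$\Ex\|\nabla f_l(\theta_k^l)\|^2\le G^2$ for all $l$ and $0\le k<T$.
\end{assumption}

\begin{assumption}\label{as:sample}
The weights $a_t^l$ are nonnegative and sum to one. Conditionally on everything before GI $t$, the mean of $a_t^l$ is $\pi_l$.
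\end{assumption}

Assumptions~\ref{as:smooth}--\ref{as:grad} are those of~\cite{fu}. The first two apply to the loss on each client's data, as required by the lemmas that~\cite{fu} takes from~\cite{li}. With \eqref{eq:noise}, the assumptions make all expectations below finite.

Assumption~\ref{as:sample} contains the selection model under which~\cite{fu} proves its theorem, namely a fresh uniform pool in each GI, with equal $n_l$ if $b<N$. Two points about that model need to be made explicit.
\begin{itemize}
\item \emph{Equal data sizes.} The theorem in~\cite{fu} does not list this condition. However, its values of $C_{\mathcal M}$ are computed for $\pi_l=1/N$, and the variance lemma it imports assumes the same~\cite[Scheme~II]{li}.
\item \emph{Fresh pools.} The selection in~\cite{fu} is called round robin. However, Appendix~E there takes $\mathcal{P}_t$ uniform among all $b$-subsets, and Appendix~F applies this conditionally on the current iterates.
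\end{itemize}
Neither condition can simply be dropped. Appendix~\ref{app:examples} shows that the stated bound fails for unequal sizes with $b<N$, and also for a literal cyclic order.

Assumption~\ref{as:sample} also covers arbitrary data sizes, both under full participation and when the PS averages $b$ clients drawn independently from $\pi$.

\subsection{Convergence Rate of DP-FedAvg}

From now on, let Assumptions~\ref{as:smooth}--\ref{as:sample} and \eqref{eq:noise} hold, and set
\begin{equation}\label{eq:rate}
\eta_k=\frac{2}{\mu(k+\gamma)},\qquad \gamma\ge\max\Big(\frac{2\lambda}{\mu},E\Big).
\end{equation}
This includes the choice $\gamma=\max(8\lambda/\mu,E)$ of~\cite{fu}. Since $\mu\le\lambda$ and $k+\gamma\le tE+E+\gamma\le2(tE+\gamma)$, we have
\begin{equation}\label{eq:facts}
\gamma\ge2,\qquad \lambda\eta_k\le1,\qquad \tilde\eta_t=\eta_{tE}\le2\eta_k.
\end{equation}

\begin{lemma}[Bounding the deficit]\label{lem:deficit}
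For $0\le k<T$,
\begin{equation*}
D_k\le2(E-1)\eta_kG^2.
\end{equation*}
\end{lemma}

\begin{lemma}[Client error after one iteration]\label{lem:step}
Let $\omega=2\lambda\Gamma+4(E-1)G^2$. For $0\le k<T$,
\begin{equation*}
Z_{k+1}\le(1-\mu\eta_k)Z_k+\eta_k^2\big(\omega+\omega_1\mathbf{1}_{\{E\mid k+1\}}\big).
\end{equation*}
\end{lemma}

The lemmas are proved in Appendices~\ref{app:deficit} and~\ref{app:step}. Summing the second one gives the main result, as shown in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:sample}, \eqref{eq:noise} and \eqref{eq:rate} hold. For $0\le k\le T$ and $t=\lfloor k/E\rfloor$,
\begin{equation}\label{eq:main}
\begin{split}
Y_k\le Z_k&\le\frac{1}{k+\gamma}\Big(\frac{4}{\mu^2}\omega+\gamma Y_0\Big)\\
&\quad+\frac{4}{\mu^2}\frac{t}{(k+\gamma-1)^2}\omega_1.
\end{split}
\end{equation}
In particular, \eqref{eq:main} holds with $\omega$ replaced by
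\begin{equation*}
\omega_0=6\lambda\Gamma+8(E-1)^2G^2+4E^2G^2\frac{N-b}{N-1}\frac1b,
\end{equation*}
which is Theorem~3 of~\cite{fu}.
\end{theorem}

\noindent{\bf Remark:} The difference $Z_k-Y_k$ equals $\sum_l\pi_l\Ex\|\theta_k^l-\bar\theta_k\|^2$. Thus $Z_k$ already accounts for the spread of the local models, which also dominates the variance of sampling from them. This is why neither needs its own estimate.

\subsection{Asymptotic Analysis}

Following~\cite{fu}, we now treat all parameters other than $E$, $T_g$ and $T$ as constants, including $G$.

\begin{corollary}
If $\gamma=\max(8\lambda/\mu,E)$, then $Y_T=O(T_g^{z-1})$, uniformly in $E$.
\end{corollary}
\begin{proof}
Take $k=T$ in \eqref{eq:main}. Both $\omega$ and $\gamma$ are $O(E)$, so the first term is $O(1/T_g)$. The second is $O(T_g\omega_1/T^2)=O(T_g^{z-1})$, and $z\ge0$.
\end{proof}

Taking $E$ of order $T^{z/(z+1)}$ recovers the upper bound $O(T^{(z-1)/(z+1)})$ of~\cite{fu}. For every $E$, the corollary gives $Y_T=O(1)$ with the Gaussian mechanism and $Y_T=O(T_g)$ with the Laplace mechanism. These are upper bounds, and we draw no conclusion about divergence from them.

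\section{Conclusion}\label{sec:concl}

We have reproved the convergence theorem for DP-FedAvg by following the clients' own errors. Local training enters through a scalar deficit, client selection through Jensen's inequality, and DP through the noise variance. The resulting bound is at least as strong as the original one at every iteration.

\appendices

\section{Proof of Lemma~\ref{lem:deficit}}\label{app:deficit}
\begin{proof}
All clients hold the same model at iteration $tE$, so $D_{tE}=f^*-\Ex f(\bar\theta_{tE})\le0$. For $tE\le i<k$, the step from $i$ to $i+1$ is purely local, and convexity gives
\begin{equation*}
f_l(\theta_{i+1}^l)\ge f_l(\theta_i^l)-\eta_i\|\nabla f_l(\theta_i^l)\|^2.
\end{equation*}
Hence $D_{i+1}\le D_i+\eta_iG^2$. There are at most $E-1$ such steps, and each has $\eta_i\le2\eta_k$ by \eqref{eq:facts}.
\end{proof}

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
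\begin{proof}
Write $x=\theta_k^l$ and $g=\nabla f_l(x)$. Assumption~\ref{as:smooth} at $y=x-g/\lambda$ gives $\|g\|^2\le2\lambda(f_l(x)-f_l^*)$. Using this and Assumption~\ref{as:convex} at $y=\theta^*$,
\begin{align*}
&\|\nu_{k+1}^l-\theta^*\|^2\\
&=\|x-\theta^*\|^2+2\eta_k\langle g,\theta^*-x\rangle+\eta_k^2\|g\|^2\\
&\le(1-\mu\eta_k)\|x-\theta^*\|^2+2\eta_k\big(f_l(\theta^*)-f_l(x)\big)\\
&\quad+2\lambda\eta_k^2\big(f_l(x)-f_l^*\big).
\end{align*}
Therefore $S=\sum_l\pi_l\Ex\|\nu_{k+1}^l-\theta^*\|^2$ satisfies
\begin{align*}
S&\le(1-\mu\eta_k)Z_k+2\eta_kD_k+2\lambda\eta_k^2(\Gamma-D_k)\\
&\le(1-\mu\eta_k)Z_k+\eta_k^2\omega.
\end{align*}
The last step uses Lemma~\ref{lem:deficit}, since the coefficient $2\eta_k(1-\lambda\eta_k)$ of $D_k$ lies in $[0,2\eta_k]$.

If $E\nmid k+1$, then $Z_{k+1}=S$. Otherwise, as the noise is centered given the weights and the past, Jensen's inequality yields
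\begin{align*}
Z_{k+1}&=\Ex\Big\|\sum_la_t^l(\nu_{k+1}^l-\theta^*)\Big\|^2+\Ex\|\mathbf{w}_t\|^2\\
&\le\Ex\sum_la_t^l\|\nu_{k+1}^l-\theta^*\|^2+\Ex\|\mathbf{w}_t\|^2.
\end{align*}
Each $\nu_{k+1}^l$ is a function of $\bar\theta_{tE}$, so the first term equals $S$ by Assumption~\ref{as:sample}. The second is at most $\eta_k^2\omega_1$ by \eqref{eq:noise} and \eqref{eq:facts}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Multiply Lemma~\ref{lem:step} at index $i$ by $(i+\gamma)^2$. Since $(i+\gamma)(i+\gamma-2)\le(i+\gamma-1)^2$, we get
\begin{equation*}
\begin{split}
(i+\gamma)^2Z_{i+1}&\le(i+\gamma-1)^2Z_i\\
&\quad+\frac{4}{\mu^2}\big(\omega+\omega_1\mathbf{1}_{\{E\mid i+1\}}\big).
\end{split}
\end{equation*}
Sum over $0\le i<k$. The indicator equals one exactly $t$ times, so
\begin{equation*}
Z_k\le\frac{(\gamma-1)^2Y_0+\frac{4}{\mu^2}(k\omega+t\omega_1)}{(k+\gamma-1)^2}.
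\end{equation*}
This implies \eqref{eq:main}, because $\gamma\ge2$ gives
\begin{equation*}
\frac{k}{(k+\gamma-1)^2}\le\frac{1}{k+\gamma},\qquad
\Big(\frac{\gamma-1}{k+\gamma-1}\Big)^2\le\frac{\gamma}{k+\gamma}.
\end{equation*}
Finally, $\omega\le\omega_0$, since $\Gamma\ge0$ and $E-1\le(E-1)^2$ for every integer $E$.
\end{proof}

\section{Counterexamples without Assumption~\ref{as:sample}}\label{app:examples}

These examples are not used in the proof. Both have $p=b=E=1$, $f_l(\theta)=\frac12(\theta-u_l)^2$, $\lambda=\mu=1$ and $\gamma=8$. Both violate \eqref{eq:main} for $Y_k$, even with $\omega_0$ in place of $\omega$.

\emph{1) Unequal data sizes.} Let $N=2$, $\pi=(\frac14,\frac34)$, $T=1$ and $u_1=u_2=\theta_0=u$. Then $\Gamma=Y_0=0$, and we may take $G=0$. The selected client has weight $N\pi_l/b\in\{\frac12,\frac32\}$, so $Y_1\ge u^2/4$. The claimed bound is $\omega_1/16$, which does not depend on $u$ and fails for large $u$.

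\emph{2) Cyclic order.} Let $N=T=4k$, $\pi_l=1/N$ and $\theta_0=0$. Set $u_l=1$ for $l\le2k$ and $u_l=-1$ otherwise, so that $\theta^*=0$ and $\Gamma=\frac12$. Visit the clients cyclically from a uniformly random start. Each single pool is then uniform.

First omit the noise. All iterates lie in $[-1,1]$, so we may take $G=2$, and the claimed bound is $76/(k+8)$. With probability at least $\frac12$, the first $k$ clients share the same $u_l$. In that case $1-|\bar\theta_k|=\prod_{i<k}\frac{i+6}{i+8}$, and hence
\begin{equation*}
Y_k\ge\frac12\Big(1-\frac{42}{(k+6)(k+7)}\Big)^2.
\end{equation*}
For $k=1000$ this exceeds $0.49$, while the claimed bound is below $0.08$. Laplace noise changes each iterate by $O(1/\epsilon)$ in $L^2$ and has $\omega_1=O(1/\epsilon^2)$, so the violation persists for all sufficiently large $\epsilon$.

\end{document}
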